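# Unavoidable Bloat in Symbolic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

For binary classification, Amil et al. proved that Genetic Programming (GP) can be universally consistent while its output is eventually no larger than an optimal program. This paper shows that no algorithm can do the same in noisy least-squares regression, for several standard kinds of programs with real constants, unless predictions are truncated free of charge. For trees over $\{+,-,\times,\div\}$ in at least two variables, the unavoidable bloat is a factor of two, up to an additive constant. When a tree with $k$ nodes is optimal, $2k+9$ nodes suffice. For every odd $k\ge 9$, there are such problems, with bounded inputs and outputs, on which $2k-7$ nodes are needed. On the same problems, multigene GP with arithmetic genes of at most $k$ nodes needs a number of genes tending to infinity, although one gene is optimal. For ReLU networks with one hidden layer, there are problems where five neurons are optimal, yet a learner needs $\Omega(\epsilon^{-1/14})$ neurons to reach excess error $\epsilon$. Their inputs have finite moments of all orders below 2, whereas a finite moment of any order above 2 makes bloat avoidable.

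**Key words:** Code bloat; Symbolic regression; Universal consistency; Lower bounds.

## 1 Introduction

Two things are commonly asked of a symbolic regression method. Its error should approach the best possible error as examples accumulate, which is Universal Consistency (UC). Its output should also be no larger than necessary, which is the absence of code bloat. This paper proves that the two requirements conflict, and measures the conflict.

The rest of this section reviews earlier work and states the results informally. Section 2 proves the lower bounds for trees and multigene programs. Section 3 gives the matching upper bound for trees. Section 4 treats conditional nodes and neural networks, and Section 5 discusses the limits of the results.

### 1.1 Bloat in Classification

Amil, Bredeche, Gagné, Gelly, Schoenauer and Teytaud [1] separate two kinds of bloat. *Structural bloat* occurs when programs of bounded size cannot approach the optimal error. *Functional bloat* occurs when large programs are produced although a small one is optimal.

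They show that size limits, hold-out and cross-validation can all produce functional bloat. Their no-bloat theorem [1, Theorem 3.1] removes it by combining a size limit with a parsimony penalty. That theorem concerns binary classification and rests on each complexity level having finite VC-dimension.

The authors regard the passage to regression as routine. They also suggest that their results on bloat extend to other tasks, and to neural networks measured by their number of neurons [1, Sections 1.4 and 6]. We determine how far this is true for the squared error. Every family of programs below has finite pseudo-dimension at each size, which is the usual counterpart of their hypothesis.

### 1.2 Unbounded Predictions

In regression, a program may be enormously wrong on a set that no example has visited. This difficulty is known in several forms.

- In GP practice, protected division [7] leaves poles in the evolved expressions. Interval arithmetic [6] and the analytic quotient [9] were proposed to remove them.
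- In theory, one usually truncates the fitted function [4], or assumes bounded predictions, as in the recent generalization bound for trees of Nomura, Hamano and Ono [10].
- The closest lower bound is due to Shamir [13], and is discussed by Mourtada, Vaškevičius and Zhivotovskiy [8]. With bounded outputs and unrestricted inputs, an estimator that must return a linear function has worst-case excess error bounded away from zero.

In that lower bound, the class of functions is fixed and the bad distribution changes with the sample size. Here the distribution is fixed, the learner may return programs of any size, and we ask what size it is forced to use. We know of no earlier answer to this question.

### 1.3 Universal Consistency in Regression

The $s$ examples are independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, with $EY^2<\infty$. Write $\mu$ for the law of $X$, $\|\cdot\|$ for the norm of $L^2(\mu)$, and $f^*(x)=E[Y\mid X=x]$. The error of a program $P$ is
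$$L(P)=E(P(X)-Y)^2=L^*+\|P-f^*\|^2,$$
which may be infinite. Its empirical version is $\hat L(P)$. A program is *optimal* if $L(P)=L^*$.

A *learner* maps the examples and an independent random seed to a program $\hat P_s$. It only has to be universally measurable, so it need not be evolutionary or even computable. It is *consistent* for a distribution if $L(\hat P_s)\to L^*$ almost surely, and UC if this holds whenever $EY^2<\infty$.

### 1.4 Results Overview

All our lower bounds have the same cause. Noisy data do not reveal a real constant exactly (Lemma 2.2), and a slightly wrong constant can make the error infinite. The learner must therefore add protective code. The main work is to prove that no cheap protection exists.

Theorem 2.7 shows that, for arithmetic trees in two variables, protection can take the size from $k$ to $2k-7$. Theorem 2.8 shows that its cost is unbounded for linear combinations of size-limited arithmetic trees. Both use bounded data and any positive noise level. Theorem 3.2 gives a UC learner with size at most $2k+9$, or $k+8$ if the exponential is available.

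Theorem 4.1 shows that the factor two survives the addition of if-less-than nodes, when outputs may be sub-Gaussian. Theorem 4.3 proves polynomial bloat for one-hidden-layer ReLU networks with heavy-tailed inputs. Proposition 4.4 removes that bloat when the inputs have a finite moment of order above 2.

## 2 Bloat That No Learner Can Avoid

**Definition 2.1 (Programs studied).** *An arithmetic tree has variables or real constants at its leaves, and $+,-,\times,\div$ at its inner nodes, with $u\div0=1$. Its size $|P|$ is its number of nodes, so a tree with $n$ leaves has size $2n-1$. A multigene program [12] with gene limit $k$ is a sum $c_0+\sum_{i=1}^Kc_iP_i$, whose $K$ genes $P_i$ are arithmetic trees of size at most $k$.*

The statistical part of the lower bounds is the following standard countability argument.

**Lemma 2.2 (No exact guess).** *Let $(D_a)$ be distributions of $(X,Y)$ that have Lebesgue densities, indexed by real numbers. Attach to each program $P$ a finite set $Z(P)\subset\mathbb R$, so that each condition $a\in Z(P)$ is measurable in $P$. For every learner and all $a$ outside a countable set, $D_a$-almost surely, $a\notin Z(\hat P_s)$ for all $s$.*

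**Interpretation.** Even with finitely many tries, the learner does not hit the true constant. The countable set of exceptions depends on the learner.

**Proof.** Fix $s$, and let $\Pr_0$ be the law of the examples and the seed when the examples are standard Gaussian. Suppose that infinitely many distinct $a_j$ satisfy $\Pr_0(a_j\in Z(\hat P_s))\ge 1/n$. By Fatou's lemma, with probability at least $1/n$ infinitely many of them belong to $Z(\hat P_s)$. This is impossible.

Hence $\Pr_0(a\in Z(\hat P_s))=0$ for all but countably many $a$. The law under $D_a$ is absolutely continuous with respect to $\Pr_0$. A union over $s$ concludes. ■

In each use below, once the shape of the program is fixed, $a\in Z(P)$ is a first-order condition on its constants over the real field. It is therefore semialgebraic, and measurable.

From now on in this section $d=2$, and polynomials belong to $\mathbb R[x_1,x_2]$. We use unique factorization, and the fact that coprime polynomials have finitely many common zeros (Bézout). Write $\deg_j$ for the degree in $x_j$, and $\delta(Q)=\deg_1Q+\deg_2Q$. The quantity $\delta$ is additive on products.

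**Definition 2.3 (Problems studied).** *Let $k=2m+5$ with $m\ge2$, and fix $\sigma>0$. For $a\in\mathbb R$ put*
$$\Gamma_a=x_2-a-x_1^m,\qquad f_a=\frac{x_1}{\Gamma_a},\qquad B_a=\{x:\ |x_1|<|\Gamma_a(x)|<M\},$$
*where $M=M(m)$ is given by Lemma 2.5. Under $D_a$, the input $X$ is uniform on $B_a$, and $Y=f_a(X)+\xi$ with $\xi$ independent and uniform on $[-\sigma,\sigma]$.*

Inputs and outputs are bounded. The optimal function $f_a$ is computed by a tree with $m+3$ leaves, that is, $k$ nodes.

The sign of $\Gamma_a$ splits $B_a$ into two connected open sets $B_a^+$ and $B_a^-$, which are triangles in the coordinates $(x_1,\Gamma_a)$. Both have the point $(0,a)$ in their closure. The polynomial $\Gamma_a$ is irreducible, being monic of degree one in $x_2$.

**Lemma 2.4 (Denominators of trees).**

1. *An arithmetic tree with $n_j$ leaves labelled $x_j$ is almost everywhere equal to a quotient $U/V$ with $\deg_jU,\deg_jV\le n_j$ for $j=1,2$.*
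2. *Let $U/V$ be in lowest terms, and let $H$ be a polynomial coprime to $V$. Suppose that $U/V$ is square integrable on a connected open set $G$, for a density that is continuous and positive wherever $H\ne0$. Then no irreducible factor of $V$ takes both signs on $G$.*

**Interpretation.** Part 1 is the familiar degree bound on formula size. Part 2 says that a finite error forbids a curve of poles from crossing the data.

**Proof.** Part 1 follows by induction from the rules for adding, multiplying and dividing fractions. A divisor is either nonzero almost everywhere or zero almost everywhere. In the second case the protected quotient is almost everywhere 1.

For part 2, suppose that an irreducible factor $Q$ takes both signs. It then has infinitely many zeros in $G$, because removing a finite set leaves $G$ connected. By Bézout, one of these zeros $z$ has $U(z)H(z)\ne0$. Near $z$ we get $|U/V|\ge c/|x-z|$ almost everywhere, for some $c>0$. This function is not square integrable in the plane. ■

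Call a nonzero polynomial $Q$ *short* if $\delta(Q)\le2m+1$.

**Lemma 2.5 (Choice of the domain).** *There is an $M$, depending only on $m$, such that no short multiple of $\Gamma_a$ is nonnegative on $B_a$.*

**Interpretation.** Repairing the sign of $\Gamma_a$ costs as much degree as squaring it.

**Proof.** By translation take $a=0$. A short multiple is $\Gamma_0W$ with $\delta(W)\le m$. After normalizing their coefficient vectors, these $W$ form a compact set. The condition that $\Gamma_0W\ge0$ on $B_0$ is closed, and becomes stronger as $M$ grows. If no $M$ worked, a single $W\neq0$ would therefore satisfy $\Gamma_0W\ge0$ on all of $\{|x_1|<|\Gamma_0|\}$.

By the intermediate value theorem, for each $x_1>0$ the polynomial $W(x_1,\cdot)$ would then have a root with $|x_2-x_1^m|\le x_1$. If $\deg_2W=0$, this gives $W=0$.

Otherwise $\deg_1W\le m-1$. The leading coefficient of $W(x_1,\cdot)$ is a nonzero polynomial in $x_1$, so it stays away from zero as $x_1\to\infty$. Cauchy's bound then shows that all roots are $O(x_1^{m-1})$. This contradicts $x_2\ge x_1^m-x_1$. ■

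For a rational function $r=U/V$ in lowest terms, let $Z(r)$ be the set of real roots of $V(0,\cdot)$. If $V(0,\cdot)$ vanishes identically, let $Z(r)$ be empty.

**Lemma 2.6 (Error gap).** *For every $N$ there is $c(m,N)>0$ with the following property. Let $r=U/V$ be in lowest terms, with $\delta(U),\delta(V)\le N$, and with all irreducible factors of $V$ short. If $a\notin Z(r)$, then $L(r)\ge L^*+c(m,N)$ under $D_a$.*

**Interpretation.** The target $f_a$ itself has a short denominator. Yet a function of this kind that misses $a$, by however little, stays at a fixed distance from it.

**Proof.** By translation take $a=0$. Suppose that functions $r_n=U_n/V_n$ satisfy the hypotheses and converge to $f_0$ in $L^2(\mu)$.

By Lemma 2.4, no irreducible factor of $V_n$ changes sign on $B_0^+$ or on $B_0^-$. In particular $x_1$ is not a factor, so $V_n(0,\cdot)$ is not identically zero. Since $0\notin Z(r_n)$, we obtain $V_n(0,0)\ne0$.

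Normalize each irreducible factor to have a unit coefficient vector and a positive value at the origin. It is then positive somewhere in both $B_0^+$ and $B_0^-$, and hence nonnegative on all of $B_0$.

Absorb the scalars into $U_n$ and write $V_n=Q_{n,1}\cdots Q_{n,q}$, with $q\le N$. Along a subsequence, $q$ is constant and each $Q_{n,j}$ converges to a short polynomial $Q_j$ that is nonnegative on $B_0$. Put $V=Q_1\cdots Q_q$.

As $B_0$ is bounded, $U_n=r_nV_n$ converges to $f_0V$ in $L^2(\mu)$. The $U_n$ lie in a finite-dimensional space, so $f_0V$ is almost everywhere a polynomial $U$. Thus $x_1V=\Gamma_0U$. It follows that $\Gamma_0$ divides some $Q_j$, contradicting Lemma 2.5. ■

**Theorem 2.7 (Trees must double).** *Let $k\ge9$ be odd. There is $c>0$ such that, for every learner returning arithmetic trees and all $a$ outside a countable set, $D_a$-almost surely, for all $s$,*
$$|\hat P_s|<2k-7\quad\Longrightarrow\quad L(\hat P_s)\ge L^*+c.$$
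*If the learner is consistent for such a $D_a$, then almost surely $|\hat P_s|\ge2k-7$ for all large $s$, although a tree of size $k$ is optimal.*

**Interpretation.** The negative results of [1] concern particular selection methods. This one covers every learner, including one that is told everything about the problem except the number $a$.

**Proof.** A tree with fewer than $2k-7=4m+3$ nodes has at most $2m+1$ leaves. By Lemma 2.4, its rational function satisfies the degree hypotheses of Lemma 2.6 with $N=2m+1$. Lemma 2.2 supplies the hypothesis $a\notin Z(\hat P_s)$. ■

**Theorem 2.8 (Unbounded bloat in multigene GP).** *Let $k\ge9$ be odd, and consider a learner returning multigene programs with gene limit $k$. For all $a$ outside a countable set, if the learner is consistent for $D_a$, then its number of genes tends to infinity almost surely, although a single gene is optimal.*

**Interpretation.** This is functional bloat in the strongest sense considered in [1]. A limit on gene size turns a factor of two into unlimited growth.

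**Proof.** Each gene has at most $m+3\le2m+1$ leaves, so its denominator is short. For a sum of at most $K$ genes, every irreducible factor of the reduced denominator divides the denominator of some gene, and is therefore short. Lemma 2.6 applies with $N=K(2m+1)$.

By Lemma 2.2, almost surely, for all $K$ and $s$, an output with at most $K$ genes has excess error at least $c(m,K(2m+1))$. For each $K$, consistency allows this only finitely often. ■

**Remark.** Both theorems extend to every $d\ge2$. Set the additional inputs to zero, and replace the corresponding leaves by the constant 0.

## 3 Universal Consistency with Twice the Size

We first check that the method of [1, Theorem 3.1] works in regression when predictions are truncated as in [4]. We then pay for the truncation inside the program. The classical results used here are stated in Appendix A.

Put $R=s^{1/20}$ and $T_Ru=\max(-R,\min(u,R))$.

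**Lemma 3.1 (Selection with a truncated fitness).** *Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be nonempty classes of programs, with nonnegative integer sizes and union $\mathcal F$. Assume that $\mathcal F_s$ has pseudo-dimension $O(s^{1/20})$. Let $\tilde P_s\in\mathcal F_s$ minimize, to within $1/s$, the fitness*
$$\hat L(T_RP)+s^{-1/10}|P|.$$
*If $EY^2<\infty$, the following hold almost surely.*

1. *If $\mathcal F\cap L^2(\mu)$ is dense in $L^2(\mu)$, then $\|T_R\tilde P_s-f^*\|\to0$.*
2. *If $P^*\in\mathcal F$ is optimal, then $|\tilde P_s|\le|P^*|$ for all large $s$.*

**Interpretation.** When truncation is free, there is no bloat.

**Proof.** Let $J(g)=E[g(X)^2-2Yg(X)]$, with empirical version $\hat J$. These differ from $L$ and $\hat L$ by terms that do not depend on $g$. We claim that almost surely
$$\sup_{P\in\mathcal F_s}|\hat J(T_RP)-J(T_RP)|=O(s^{-3/20}).$$

Put $\beta=s^{1/4}$. Since $|Y-T_\beta Y|\le Y^2/\beta$, replacing $Y$ by $T_\beta Y$ changes the supremum by at most
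$$\frac{2R}{\beta}\Big(EY^2+\frac1s\sum_{i\le s}Y_i^2\Big).$$
This is $O(s^{-1/5})$ almost surely, by the strong law of large numbers.

After the replacement, the integrand is bounded by $3R\beta$ in absolute value and is $4\beta$-Lipschitz in $g(X)$. By Theorem A.1, the supremum exceeds $s^{-3/20}$ with probability at most
$$\exp\big(O(s^{1/20}\log s)-c\,s^{1/10}\big).$$
These probabilities are summable, so the Borel–Cantelli lemma proves the claim.

On this almost sure event, every $P\in\mathcal F$ satisfies, for large $s$,
$$L(T_R\tilde P_s)+s^{-1/10}|\tilde P_s|\le L(T_RP)+s^{-1/10}|P|+O(s^{-3/20}).$$
If $P\in L^2(\mu)$, the right side tends to $L(P)$. This gives part 1.

For part 2, note that $T_Rf^*$ minimizes $L$ among all functions with values in $[-R,R]$. Taking $P=P^*$ therefore gives $|\tilde P_s|\le|P^*|+O(s^{-1/20})$, and sizes are integers. ■

**Theorem 3.2 (Doubling suffices).** *In every dimension, for arithmetic trees with or without if-less-than nodes, there is a UC learner with the following property. Whenever a tree $P^*$ is optimal, almost surely $|\hat P_s|\le2|P^*|+9$ for all large $s$. If $\exp$ is added to the function set, the bound can be replaced by $|P^*|+8$.*

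**Interpretation.** For arithmetic trees, Theorem 2.7 is tight to within 16 nodes.

**Proof.** Let $\mathcal F_s$ contain all trees of size at most $k_s$. By Theorem A.2, we can let $k_s\to\infty$ slowly enough for Lemma 3.1 to apply. Density follows from Theorem A.3 with $\phi(t)=1/(1+t^2)$.

Return $\hat P_s=R\,\psi(\tilde P_s/R)$, where
$$\psi(v)=1-\frac1{v^2+v+1}\qquad\text{or}\qquad\psi(v)=1-\exp(1-e^v).$$
Writing $P$ for $\tilde P_s$, these outputs are the trees
$$R-R^3\div\big(P\times(P+R)+R^2\big)\qquad\text{and}\qquad R-\exp\big((1+\log R)-\exp(P\div R)\big).$$
Each expression in $R$ alone is one constant leaf. The sizes are thus $2|P|+9$ and $|P|+8$, and part 2 of Lemma 3.1 gives the size bounds.

Both choices satisfy $\psi(0)=0$, $\psi'(0)=1$ and $|\psi(v)|\le2\min(|v|,1)$. Fix a sequence of examples for which $g_s=T_R\tilde P_s$ converges to $f^*$ in $L^2(\mu)$. Since $\mu(|\tilde P_s|\ge R)\le\|g_s\|^2/R^2\to0$, we have $\tilde P_s\to f^*$ in measure. As $R\psi(u/R)\to u$ locally uniformly, also $\hat P_s\to f^*$ in measure.

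Finally $\hat P_s^2\le4g_s^2$, and the functions $g_s^2$ are uniformly integrable. Vitali's theorem gives $\|\hat P_s-f^*\|\to0$. ■

**Proposition 3.3 (UC for linear combinations).** *There are UC learners returning multigene programs in two variables with gene limit 17. There are also UC learners, in any dimension, returning one-hidden-layer ReLU networks.*

**Interpretation.** Consistency is attainable in the settings of Theorem 2.8 (for $k\ge17$) and Theorem 4.3.

**Proof.** Take $\phi(t)=1/(1+t^2)$ in the first case, and $\phi(t)=t_+-(t-1)_+$ in the second, where $t_+=\max(t,0)$. Let $\mathcal F_s$ consist of the sums $\sum_{i\le k_s}c_i\phi(w_i\cdot x+b_i)$ with $\sum|c_i|\le R$, where $k_s\to\infty$ slowly. Truncation does not alter these functions, so Lemma 3.1 and Theorem A.3 give UC.

In the first case, each nonconstant term is a multiple of $1\div(u\times(u+c)+c')$, with $u=x_1+w\times x_2$ or $u=x_2$. This tree has at most 17 nodes. ■

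## 4 Extensions

### 4.1 Conditional Nodes

The experiments of [1] use the arithmetic operations and if-less-than. This node returns its third argument if the first is smaller than the second, and its fourth argument otherwise. Call the resulting trees *conditional*.

Such a tree can cheaply cut out a neighbourhood of $(0,a)$, so we change the distribution while keeping the target $f_a$ of size $k=2m+5$. Under $D_a'$, the input has density proportional to $\exp(-1/\Gamma_a^2)$ on
$$S_a=\{|x_1|<1,\ |\Gamma_a|<1\},$$
and $Y=f_a(X)+\xi$ as before. Inputs are bounded. Outputs are sub-Gaussian, since $\Pr(|f_a(X)|>t)=O(e^{-t^2})$.

**Theorem 4.1 (Conditional trees must double).** *Let $k\ge9$ be odd. For every learner returning conditional trees and all $a$ outside a countable set, there is $c>0$ such that, $D_a'$-almost surely, every output with $|\hat P_s|<2k-7$ has $L(\hat P_s)\ge L^*+c$.*

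**Interpretation.** A test that isolates the pole costs as much as a second copy of the denominator. By Theorem 3.2, the factor two is again exact.

**Proof.** A *branch* of a tree is an arithmetic tree obtained by replacing each conditional node by its third or fourth argument. A *test* is a difference $A-A'$, where $A$ and $A'$ are branches of the first two arguments of a conditional node.

Let $Z(P)$ be the finite set of all $b$ such that $\Gamma_b$ divides the reduced denominator of some branch of $P$. There are finitely many shapes of each size. By Lemma 2.2, it is enough to prove the following: if trees $P_n$ of one shape satisfy $a\notin Z(P_n)$ and $P_n\to f_a$ in $L^2(\mu)$, then they have at least $4m+3$ nodes.

Write each test as a quotient, as in Lemma 2.4. Along a subsequence, each test is either almost everywhere zero for all $n$, or has a numerator and a denominator that converge, after separate normalization, to nonzero polynomials. Call these limits *boundaries*.

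Consider a closed disc in $S_a$ on which no boundary vanishes. For large $n$, each test has an almost everywhere constant sign there. By induction on the tree, $P_n$ agrees almost everywhere on the disc with one branch. Along a further subsequence it is always the same branch, and its normalized reduced denominators $V_n$ converge to some $V\ne0$. As at the end of the proof of Lemma 2.6, $\Gamma_a$ divides $V$. This branch thus has at least $m+1$ leaves and $2m+1$ nodes.

*Case 1: $\Gamma_a$ divides no boundary.* By Bézout, the disc can be centred on the curve $\Gamma_a=0$. Since $a\notin Z(P_n)$, part 2 of Lemma 2.4 applies with $H=\Gamma_a$. So $V_n$ does not change sign on the disc, and neither does $V$.

As $\Gamma_a$ changes sign across the curve, $V/\Gamma_a$ vanishes on an arc of it. Hence $\Gamma_a^2$ divides $V$. The branch has at least $2m+2$ leaves and $4m+3$ nodes.

*Case 2: $\Gamma_a$ divides a boundary.* The corresponding test has at least $m+1$ leaves, so the first two arguments of its conditional node contain at least $2m$ nodes. Take any disc as above, with its branch of at least $2m+1$ nodes. This branch omits those two arguments, the conditional node itself, and at least one of its last two arguments. The size is at least $(2m+1)+2m+1+1=4m+3$. ■

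### 4.2 Neural Networks

A *network* of size $K$ is a function
$$P(x)=c_0+\sum_{i=1}^Kv_i(w_i\cdot x-b_i)_+,\qquad |w_i|=1.$$
Put $P^\infty(x)=\lim_{t\to\infty}P(tx)/t=\sum_iv_i(w_i\cdot x)_+$. Then
$$P^\infty(x)-P^\infty(-x)=\ell(P)\cdot x,\qquad\text{where }\ell(P)=\sum_iv_iw_i.$$
The vector $\ell(P)$ depends linearly on the function $P$ and is unchanged by translations. Up to a factor, it is the gradient at infinity used by Ongie et al. [11] to study weight norms.

Let $d=2$ and $e_\theta=(\cos\theta,\sin\theta)$. Let $\Lambda$ be the set of points $te_\theta$ with $t>0$ and
$$\theta\in(70^\circ,110^\circ)\cup(180^\circ,225^\circ)\cup(315^\circ,360^\circ).$$
Let $\nu$ have density proportional to $(1+|x|)^{-4}$ on the union $\Omega$ of $\Lambda$ and the unit disc. Its moments of order $p$ are finite for all $0<p<2$. In this subsection, $c$ and $C$ denote positive absolute constants that may change from line to line.

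**Lemma 4.2 (Few neurons cannot hide the gradient at infinity).** *Every network $P$ of size $K\ge1$ satisfies $|\ell(P)|\le CK^7\|P\|_{L^2(\nu)}$.*

**Interpretation.** The bound is uniform in the weights and biases. Neither distant neurons nor cancellations between huge weights can evade it.

**Proof.** Write $\|P\|$ for the norm in $L^2(\nu)$. Let $J_1,J_2,J_3$ be the arcs of angles within $10^\circ$ of $90^\circ$, $210^\circ$ and $330^\circ$. Put $\rho=1/25$. If $|z|\le\rho$ and $\theta\in J_j$, the ray $z+te_\theta$, $t>0$, lies in $\Omega$. Indeed it is in the unit disc for $t\le1/2$, and afterwards its polar angle differs from $\theta$ by at most $\arcsin(2\rho)<5^\circ$.

*Step 1: a base point.* Put $r=\rho/(2K)$. The points of the disc $|z|\le\rho$ that lie within $r$ of some line $w_i\cdot x=b_i$ have area at most $4\rho rK<\pi\rho^2$. Choose $z$ in the disc outside this set. Using $t_+=t+(-t)_+$ and renaming the parameters, write
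$$P(z+x)=P(z)+g_0\cdot x+\sum_iv_i(w_i\cdot x-b_i)_+,\qquad b_i>r.$$
Now $\ell(P)=2g_0+\sum_iv_iw_i$. The function $P$ is affine on the disc of radius $r$ about $z$, so $\|P\|^2\ge c|g_0|^2r^4$. Hence $|g_0|\le CK^2\|P\|$.

*Step 2: three groups.* Write $w_i=e_{\theta_i}$. Choose three angles, within $10^\circ$ of $30^\circ$, $150^\circ$ and $270^\circ$, each at distance at least $c/K$ from all the $\theta_i$. They cut the neurons into three groups. Directions in different groups are at least $c/K$ apart, and those of the $j$-th group are within $80^\circ$ of every angle in $J_j$.

Fix a group $I$ and its arc $J$. It remains to bound $g_I=\sum_{i\in I}v_iw_i$.

*Step 3: good rays.* For $\theta\in J$ and $t>0$, let $p_\theta(t)=P(z+te_\theta)$. If $\cos(\theta-\theta_i)>0$, neuron $i$ changes the slope of $p_\theta$ by $v_iw_i\cdot e_\theta$ at
$$t_i(\theta)=b_i/\cos(\theta-\theta_i)>r.$$
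Otherwise it does not affect $p_\theta$. All neurons of $I$ are of the first kind, and their slope changes add up to $g_I\cdot e_\theta$.

Take $i\in I$ and $j\notin I$. On the subinterval of $J$ where $t_j$ is defined, the derivative of $\log t_i-\log t_j$ is $\tan(\theta-\theta_i)-\tan(\theta-\theta_j)$. It has constant sign and absolute value at least $c/K$. So $|\log t_i-\log t_j|<\eta$ holds on a set of angles of measure at most $C\eta K$. Choose $\eta=cK^{-3}\le1$ so that the union of these sets, over all such pairs, covers at most a quarter of $J$.

Also put
$$\mathcal E(\theta)=\int_0^\infty p_\theta(t)^2\,\frac{t\,dt}{(1+t)^4}.$$
Polar coordinates about $z$ give $\int_J\mathcal E\le C\|P\|^2$. Thus $\mathcal E(\theta)\le C\|P\|^2$ outside another quarter of $J$. Call the remaining angles *good*. They fill at least half of $J$.

*Step 4: reading the slopes.* Fix a good $\theta$, and consider the union of the intervals $[t_ie^{-\eta/2},t_ie^{\eta/2}]$ for $i\in I$. It contains no $t_j$ with $j\notin I$. On each connected component $[\alpha,\alpha']$, the function $p_\theta$ is affine on the two end pieces $[\alpha,\alpha e^{\eta/2}]$ and $[\alpha'e^{-\eta/2},\alpha']$. Hence $g_I\cdot e_\theta$ is a signed sum of the slopes on at most $2K$ end pieces, whose interiors are disjoint.

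An end piece is an interval $[t,te^{\eta/2}]$ with $t\ge r/2$. If the slope on it is $q$, its contribution to $\mathcal E(\theta)$ is at least
$$\frac{q^2(t\eta/2)^3}{12}\cdot\frac{t}{(1+2t)^4}\ \ge\ c\,q^2\eta^3r^4\ \ge\ c\,q^2K^{-13}.$$
The Cauchy–Schwarz inequality gives $|g_I\cdot e_\theta|\le CK^7\|P\|$. Two good angles between $5^\circ$ and $20^\circ$ apart then give the same bound for $|g_I|$. ■

Our target is the five-neuron network
$$h(x)=(-x_2)_++(2x_1-x_2)_++(-2x_1-x_2)_+-2(x_1-x_2)_+-2(-x_1-x_2)_+.$$
On the first cone of $\Lambda$, all five terms vanish. On the third, where $x_1>-x_2>0$, we have $h=-x_2+(2x_1-x_2)-2(x_1-x_2)=0$. The second cone is symmetric to the third. So $h$ vanishes on $\Lambda$ and is bounded on $\Omega$. Adding the weight vectors gives $\ell(h)=(0,1)$.

For $a\in[0,2\pi)$, define $D_a''$ as follows. Draw $X_0$ from $\nu$, let $X$ be its rotation by the angle $a$, and put $Y=h(X_0)+\xi$. Outputs are bounded, and five neurons are optimal.

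**Theorem 4.3 (Polynomial bloat for networks).** *For every learner returning networks and all $a$ outside a countable set, $D_a''$-almost surely, for all $s$,*
$$L(\hat P_s)-L^*\ge c\,(|\hat P_s|+5)^{-14}.$$

**Interpretation.** Excess error $\epsilon$ requires at least $c\epsilon^{-1/14}-5$ neurons. In particular, consistency forces the size to infinity.

**Proof.** Let $Z(P)$ be the finite set of angles $a$ such that $w_i\cdot e_a=0$ for some $i$. By Lemma 2.2, it suffices to prove the bound for a network $P$ with $a\notin Z(P)$ and $L(P)<\infty$. By rotation take $a=0$.

The difference $P-P^\infty$ is bounded, so $P^\infty\in L^2(\nu)$. The function $P^\infty$ is continuous and positively homogeneous, and $\int_0^\infty t^3(1+t)^{-4}dt=\infty$. It must therefore vanish on $\Lambda$.

Because $0\notin Z(P)$, the function $P^\infty$ is linear near $e_0$ and linear near $-e_0$. Both points are on the boundary of the open set $\Lambda$, so $P^\infty$ vanishes near both. This gives $\ell(P)=0$, and $|\ell(P-h)|=1$. Apply Lemma 4.2 to $P-h$. ■

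**Proposition 4.4 (No bloat with lighter tails).** *In every dimension there is a learner returning networks with the following property. If $EY^2<\infty$ and $E|X|^p<\infty$ for some $p>2$, it is consistent. If moreover a network $P^*$ is optimal, then almost surely $|\hat P_s|\le|P^*|$ for all large $s$.*

**Interpretation.** The order 2 is the threshold between no bloat and unbounded bloat.

**Proof.** Let $\mathcal F_s$ contain the networks whose size and whose parameters $|c_0|,|v_i|,|b_i|$ are all at most $k_s$, where $k_s=O(\log s)$ tends slowly to infinity. Return the program $\tilde P_s$ of Lemma 3.1. Density holds as in Proposition 3.3.

Every $P\in\mathcal F_s$ satisfies $|P(x)|\le O(\log^3s)(1+|x|)$. Consequently
$$\|P-T_RP\|^2\le R^{2-p}E|P(X)|^p\to0$$
uniformly on $\mathcal F_s$. Both conclusions now follow from Lemma 3.1. ■

## 5 Conclusion

Finite capacity at each size, which yields the no-bloat theorem in classification, does not yield it in least-squares regression. Part of the code of a consistent learner guards against errors in its own constants, and the amount depends on the representation. It is at most an additive constant for trees with the exponential. In the worst case, it is a factor of two for arithmetic trees in at least two variables. It is unbounded for size-limited arithmetic genes, and for shallow ReLU networks with heavy-tailed inputs.

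The lower bounds use noise and arbitrary real constants, and they disappear if truncation is not counted as code. The upper bounds, like those of [1], assume that the fitness is minimized almost exactly.

Four questions remain open here: the exact factor for trees in one variable, the exact factor for conditional trees with bounded outputs, the best exponent in Theorem 4.3, and the case of networks whose inputs have only a finite second moment.

## A Tools from Statistical Learning Theory

The pseudo-dimension of a class of real functions is the VC-dimension of their subgraphs. Write $\mathcal N(\epsilon,\mathcal H)$ for the supremum, over finite samples, of the $\epsilon$-covering number of $\mathcal H$ in the empirical $L^1$ distance.

All our classes have Borel parameterizations. Their suprema are therefore universally measurable, and approximate minimizers can be chosen universally measurably [3, Propositions 7.47 and 7.50].

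**Theorem A.1 (Uniform deviations).** *Let $\mathcal H$ be a class of functions with values in an interval of length $A$. For $s$ independent examples, the probability that some empirical mean over $\mathcal H$ differs from its expectation by more than $\epsilon$ is at most*
$$8\,\mathcal N(\epsilon/8,\mathcal H)\exp\big(-s\epsilon^2/(128A^2)\big).$$
*If $\mathcal H$ has pseudo-dimension at most $v$, with $v\ge2$, and $0<\epsilon<A/4$, then*
$$\mathcal N(\epsilon,\mathcal H)\le3\Big(\frac{2eA}{\epsilon}\log\frac{3eA}{\epsilon}\Big)^v.$$

**Proof.** See [4, Theorems 9.1 and 9.4, Lemma 9.2]. ■

**Theorem A.2 (Finite dimension).** *Consider a family of classifiers with finitely many real parameters, computed by a bounded number of arithmetic operations, exponentials and comparisons. Its VC-dimension is finite.*

**Interpretation.** Finite unions of such families also have finite VC-dimension. Hence each class of bounded-size programs in this paper has finite pseudo-dimension.

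**Proof.** See [2, Theorem 8.14]. ■

**Theorem A.3 (Density).** *If $\phi:\mathbb R\to\mathbb R$ is continuous, bounded and nonconstant, the functions $\phi(w\cdot x+b)$ span a dense subspace of $L^2(\mu)$ for every probability measure $\mu$ on $\mathbb R^d$.*

**Proof.** See [5, Theorem 1]. ■
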